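# Exploration Causes Collapse in AI Retraining Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

An AI system that is retrained greedily on feedback from users who adapt their prompts can end up worse than it started, even when all incentives are aligned. Such *model deterioration* is known for particular game instances, and has been attributed to limited exploration. We ask whether exploration removes it. We study a designer who retrains one prompt at a time. The designer tries candidate answers on live users and keeps the one with the best average reward at that prompt, up to a small random perturbation. Intents and answers are points in a space of any fixed dimension.

We prove that, given enough prompts, this dynamics *collapses*: almost surely, and from every initial model, all prompts converge to the same answer. This holds for every user density bounded above and below, both when all intents are equally hard and when their difficulty varies generically. With $K$ prompts, collapse takes about $K\ln K$ steps, the time needed to retrain each prompt once. If intents are uniformly distributed, retraining takes the best possible model to the worst possible one.

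## 1 Introduction

Users of an AI system learn which prompts elicit the answers they want. The designer sees prompts and rewards, but not the intents behind them. So each update of the model also changes who stands behind each prompt, and with it the data for the next update.

Anonymous (2026) formalize this loop as a common-interest *retraining game* and analyze a greedy designer. Their most severe finding is *model deterioration*: long-run utility can fall below initial utility. They construct instances where this happens, and observe it robustly in about 1% of small random games. They trace it to limited exploration combined with strategically generated data. In their constructions, a stale estimate of an untried answer eventually displaces a good answer.

This leaves two questions. Is deterioration a feature of special instances, or should we expect it in large, natural ones? And does it disappear once the designer explores?

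We consider a designer who explores thoroughly. To retrain a prompt, the designer deploys candidate answers there, lets users adapt, and measures the average reward at that prompt. It keeps a nearly best candidate, up to a small random error. Any sufficiently accurate bandit algorithm or A/B test can be used, and no estimate is ever stale. We study this designer in *spatial* games, where users want an answer close to their intent.

**Our main result is that deterioration is then certain and total** (Theorem 3.3). From every initial model, the answers at all prompts converge almost surely to a single point, so the limit model ignores its prompt. The theorem needs no specially constructed reward matrix. It applies to an optimal initial model, which a greedy designer with exact data would have left alone.

The cause is selection. A prompt scores well if it attracts only users whom it serves almost perfectly. It achieves this when its answer is tightly surrounded by other answers, which absorb everyone else. So the best place for a new answer is where the model is already most crowded, and moving there creates an even better place for the next one. The abandoned users end up at other prompts, where the current test does not count them.

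We give three additional results. Collapse carries over to finite games with Bernoulli rewards. Running standard bandit algorithms at all prompts simultaneously causes a permanent loss that no number of prompts removes. Finally, collapse requires both that users adapt to the answer under test and that the test is scored at the prompt level.

### 1.1 Related Work

**Greedy retraining.** The retraining game and the notion of deterioration are due to Anonymous (2026), who build on the failures of greedy bandit algorithms (Banihashem et al., 2023). They prove deterioration on a positive-measure set of instances, and show that it disappears under full feedback. We show that obtaining the missing feedback through live experiments has the opposite effect.

**Learning under user choice.** Prompts that share a population resemble competing learners. Dean et al. (2024) show that total risk never increases when each learner reduces its risk on its *current* users. Narang et al. (2026) give instances where such learners overspecialize, so that an individual learner does poorly on the whole population. Hashimoto et al. (2018) study harm caused by users who leave. In our model nobody leaves, and the harm is to users' welfare even though each takes the best answer on offer.

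In performative prediction (Perdomo et al., 2020), accounting for the users' response is the usual remedy for naive retraining (Miller et al., 2021). Our designer does exactly this at each prompt, so the dynamics is a best-response process in a multiplayer performative game (Narang et al., 2023). Unlike the model collapse of Shumailov et al. (2024), ours involves no synthetic data.

**Spatial competition and selection.** Our static game is a Voronoi language game (Jäger et al., 2011). When many players compete for market share, they spread out in equilibrium to match the users (Núñez & Scarsini, 2016; Frongillo et al., 2026). It is well known that group averages can be improved by moving people between groups (Feinstein et al., 1985), and that scoring providers on averages rewards selecting easy cases (Dranove et al., 2003). We determine where this incentive leads in the long run, including when there are no easy cases. A related point process that converges to one location is studied by Grinfeld et al. (2015). There, contraction is built in by always removing the outermost point.

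## 2 Model and Preliminaries

We use the retraining game of Anonymous (2026), with a continuum of intents and answers. Section 4 returns to finite games.

**Spatial games.** Intents and answers lie in the torus $\mathbb T=\mathbb R^d/\mathbb Z^d$, which avoids boundary effects. We write $|i-a|$ for Euclidean distance on $\mathbb T$. Intents have a density $f$ with $1/F\le f\le F$, for some $F\ge1$. Answer $a$ gives intent $i$ the mean reward
$$\mu_{i,a}=\bar\mu-\kappa\,\ell(i,a),\qquad \ell(i,a)=Q(i)+|i-a|^2,$$
where $\bar\mu$ and $\kappa>0$ keep rewards in $[0,1]$. We call $\ell$ the *loss*. The continuous function $Q$, normalized so that $\min Q=0$, is the *difficulty* of an intent. We focus on two cases:

- *Uniform difficulty:* $Q\equiv0$.
- *Generic difficulty:* there is an easiest intent $i^*$, and $F^{-1}|i-i^*|^2\le Q(i)\le F|i-i^*|^2$ for all $i$.

Any $C^2$ function with a unique, non-degenerate minimum is of the second kind, for large enough $F$. Such functions are open and dense in $C^2(\mathbb T)$.

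**The prompt interface.** The model is an answer policy $\pi:[K]\to\mathbb T$. Each user picks the prompt whose answer is best for them. The common utility is
$$U(\pi)=\bar\mu-\kappa L(\pi),\qquad L(\pi)=\mathbb E_{i\sim f}\big[\min_p\ell(i,\pi(p))\big].$$
Let $U_1^*$ be the best utility attainable with a single answer.

Suppose one prompt returns $a$, and the other prompts return the multiset $S$. The *pool* and the *score* of this prompt are
$$V(a;S)=\{i:|i-a|\le|i-b|\ \text{ for all } b\in S\},\qquad c(a;S)=\mathbb E\big[\ell(i,a)\mid i\in V(a;S)\big].$$
Pools always have positive mass. The average reward observed at the prompt is $\bar\mu-\kappa\,c(a;S)$, so lower scores are better. The best achievable score $c^*(S)=\inf_a c(a;S)$ is positive (Lemma A.1).

**Learning dynamics.** Fix an accuracy $\gamma\ge1$, a noise level $\sigma>0$, and an initial policy $\pi^0$. Each step $t=1,2,\dots$ proceeds as follows.

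1. A prompt $p_t$ is drawn uniformly at random. Let $S_t$ be the answers at the other $K-1$ prompts.
2. The designer experiments at $p_t$ and selects a candidate $a_t$ whose score $c_t=c(a_t;S_t)$ is at most $\gamma\,c^*(S_t)$.
3. The answer at $p_t$ becomes $x_t=a_t+\sigma\sqrt{c_t}\,\xi_t$, where $\xi_t$ is a standard Gaussian vector. This defines $\pi^t$.

Each $p_t$ and $\xi_t$ is independent of everything before it. The selection in step 2 is otherwise arbitrary, and may be randomized or depend on the history.

Step 3 represents training error, at a scale proportional to the root mean loss on the prompt. By itself it is harmless. On a fixed pool, it raises the expected score by a factor of at most $1+d\sigma^2$. So if users never changed their prompts, the expected loss would stay at most $\gamma(1+d\sigma^2)L(\pi^0)$ forever.

**Deterioration.** Let $W_0=U(\pi^0)$ and $W_\infty=\lim_{T}\frac1T\sum_{t\le T}U(\pi^t)$. *Model deterioration* is the event that this limit exists and $W_\infty<W_0$. We evaluate the released models $\pi^t$, not the temporary models used in experiments.

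## 3 Collapse

We show that the dynamics loses all dependence on the prompt.

**Definition 3.1.** *Collapse* is the event that there is an answer $a_\infty$ such that $\pi^t(p)\to a_\infty$ for every prompt $p$.

**A concrete example.** On the circle, the mechanism needs no randomness.

**Theorem 3.2.** *Let $d=1$, $f\equiv1$, $Q\equiv0$ and $K\ge3$. Retrain the prompts in cyclic order with $\gamma=1$ and $\sigma=0$, starting from equally spaced answers. Then the dynamics collapses. The tested score $c_t$ falls by a factor of 4 at every step, while the loss goes from $1/(12K^2)$ to $1/12$.*

*Proof.* Place a candidate in a gap of length $g$ between other answers, at distance $\alpha$ from one end. Its score is $(\alpha^3+(g-\alpha)^3)/(12g)$, with minimum $g^2/48$ at the midpoint. Copying an answer with adjacent gaps $g,g'$ scores at least $\min(g,g')^2/12$. So $x_t$ is the midpoint of a shortest gap of $S_t$.

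The next step removes at most one endpoint of this gap. At least one of its halves survives, and every other gap is longer. Hence the chosen gaps are nested and halve at each step, so $x_t$ converges. Equally spaced answers have loss $1/(12K^2)$, and a single answer has loss $1/12$. □

**The general result.** In higher dimensions, pools can be long and thin. A new answer can make the best score worse, and a removal can destroy the best location or create a better one far away. Collapse occurs nevertheless.

**Theorem 3.3.** *There is $\gamma_0=\gamma_0(d,F)>1$ with the following property. Let $\sigma>0$, and suppose that either difficulty is generic and $\gamma$ is arbitrary, or difficulty is uniform and $\gamma\le\gamma_0$. Then there are $K_0,C,\lambda>0$, depending only on $(d,F,\gamma,\sigma)$, such that for every $K\ge K_0$, every initial policy and every designer,*
$$\mathbb P[\text{collapse}]=1.$$
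*Moreover, for every $t$,*
$$\mathbb P\Big[\sup_{j\ge t}|x_j-a_\infty|>Ce^{-\lambda t}\Big]\le Ce^{-\lambda t}.\tag{1}$$
*Under generic difficulty, $a_\infty=i^*$.*

*Proof Sketch.* We track a *scale* $r_t$, which is comparable to $\sqrt{c_t}$ and can only decrease when answers are added. Under uniform difficulty, it is the smallest pool radius that any candidate can obtain.

First, the scale rarely grows by much. A bounded number of answers certify it, and each step removes one of them with probability $O(1/K)$. Even then, the newest answer repairs most of the damage.

Second, the scale drops sharply at a constant rate. A single well-placed answer takes over the worst-served users of the winning pool, which improves the best score by a constant factor. A few such steps confine the designer to a bounded number of locations. (Under generic difficulty, it is always confined near $i^*$.) With constant probability, the perturbations then create a much tighter cluster at one of these locations.

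These facts make $r_t$ decay exponentially. Finally, a sharp enough drop is never undone, with constant probability. Every later answer is then linked to the answer that caused the drop by a chain of exponentially short hops. The full proof is in Appendices A and B. □

**Corollary 3.4.** *In the setting of Theorem 3.3:*

*(a) Almost surely, $W_\infty$ exists and is at most $U_1^*$. So every initial model that beats the best single answer deteriorates with probability 1.*

*(b) From an optimal initial model, $W_0-W_\infty\ge\kappa\big(\frac{d}{12F}-O(K^{-2/d})\big)$. Under uniform difficulty, the loss grows by a factor of $\Omega(K^{2/d})$.*

*(c) If $f\equiv1$, then $W_\infty=\min_\pi U(\pi)$.*

*(d) For $\epsilon\in(0,1/2)$, after $T_\epsilon=K\ln(K/\epsilon)+O(\log(1/\epsilon))$ steps, all answers are within $\epsilon$ of $a_\infty$ with probability at least $1-2\epsilon$.*

*Proof.* Part (a) holds because $U$ is continuous. For (b), a single answer has loss at least $\mathbb E[Q]+d/(12F)$, while a grid of at most $K$ answers has loss $\mathbb E[Q]+O(K^{-2/d})$. For (c), all single answers have the same utility, and adding answers never hurts. For (d), apply (1) with $t=O(\log(1/\epsilon))$. In the next $K\ln(K/\epsilon)$ steps, some prompt is missed with probability at most $\epsilon$. □

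**Remark 3.5.** The noise level can be arbitrarily small, but our proof needs $\sigma>0$, and the resulting $K_0$ is very large. We do not know whether the noise can be removed for $d\ge2$.

## 4 Scope of the Collapse

**Finite games.** Collapse does not depend on a continuum of users or on exact measurements. Consider the finite game whose intents are $N$ independent samples from $f$ and whose answers form a grid of mesh $1/M$. Rewards are Bernoulli with means $\mu_{i,a}$, and each intent appears once per round. Users break ties toward the prompt under test.

The designer stores answers in $\mathbb T$ and deploys the nearest grid points. At step $t$, it tries each grid answer at $p_t$ for $n$ rounds and estimates its score from the rewards observed there. It then applies step 3 to the empirically best answer, using the estimated score. (Candidates without users are skipped, and negative estimates are set to zero.)

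**Theorem 4.1.** *Let difficulty be uniform or generic, let $K\ge K_0(d,F,\gamma_0,\sigma)$, and let the initial answers be distinct. Fix $\epsilon\in(0,1/3)$. For large enough $M$, and then large enough $N$ and $n$, all deployed answers lie in a ball of radius $2\epsilon$ after step $T_\epsilon$, with probability at least $1-3\epsilon$.*

A designer who stops there is left with a model that is at most $O(\epsilon)$ better than a single answer. In a fixed finite game, pools cannot shrink forever, and we do not claim that total collapse persists if retraining continues. The proof is in Appendix C.1.

**Simultaneous exploration.** Now return to the continuum of users, and fix a finite answer set $A\subset\mathbb T$. Let every prompt run its own bandit algorithm, all at once and with no perturbation. In each round, a prompt observes the average reward of its users. Prompts with the same answer share its pool evenly.

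Adapting Braverman et al. (2018), call an algorithm *mean-based* if the following holds for every $\epsilon>0$. The probability that it plays, in round $t$, an answer whose counterfactual average score over earlier rounds exceeds the best by more than $\epsilon$ tends to zero. Examples are EXP3 (Auer et al., 2002) with learning rate $t^{-1/2}$, and greedy play on importance-weighted estimates, each with independent uniform exploration at rate $t^{-1/4}$.

**Theorem 4.2.** *Let $Q$ be continuous and non-constant. There is $\eta=\eta(d,F,Q)>0$ such that for every $K\ge2$, every finite $A$ and all mean-based algorithms,*
$$\liminf_{T\to\infty}\ \frac1T\sum_{t\le T}\mathbb E[L(\pi^t)]\ \ge\ \mathbb E[Q]+\eta .$$

By contrast, the optimal loss tends to $\mathbb E[Q]$ as $K$ grows and $A$ becomes dense.

*Proof Sketch.* If the model usually serves everyone well, then pools are usually small, and an answer's score mostly reflects the difficulty of nearby intents. Then no prompt chooses to serve the hardest intents, so the model does not serve everyone well. See Appendix C.2. □

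**Collapse requires visible tests *and* prompt-level scores.** Consider exact retraining without noise, and change the test in one of two ways.

In a *blind* test, users keep the prompts they chose before the test. The winner is then at least as good as the old answer for these users, and their later adaptation only helps. This is the argument of Lloyd (1982) and Dean et al. (2024). Alternatively, the test can be scored on *all* users. Utility again cannot fall, because the old answer is a candidate.

| | Scored on the prompt's users | Scored on all users |
|---|---|---|
| **Users adapt to the candidate** | collapse (Theorems 3.2 and 3.3) | utility never falls |
| **Blind test** | utility never falls | utility never falls |

# Appendices

Constants may depend on $(d,F,\gamma,\sigma)$, but never on $K$, the initial policy or the designer. The value of $C$ may change between occurrences.

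## A Geometry of Pools

Let $h(a)=0$ under uniform difficulty and $h(a)=|a-i^*|$ under generic difficulty. In both cases $h$ is 1-Lipschitz and $h^2/F\le Q\le Fh^2$. Define
$$\rho(a;S)=\max_{i\in V(a;S)}|i-a|,\qquad R(a;S)=\rho(a;S)+h(a),\qquad R(S)=\inf_aR(a;S).$$
All three are at most $\sqrt d$, and can only decrease when answers are added to $S$.

A *lift of $S-a$* is a vector in $\mathbb R^d$ that projects to $b-a$ for some $b\in S$. In coordinates centered at $a$, the pool is the convex polytope
$$P=P(a;S)=\big\{y\in[-\tfrac12,\tfrac12]^d:\ 2\langle y,b\rangle\le|b|^2\text{ for all lifts } b\text{ of }S-a\big\},$$
which has $0$ in its interior. By the bounds on $f$,
$$\text{a translate of }\theta P\text{ inside }P\text{ holds at least a fraction }\theta^dF^{-2}\text{ of the pool's users.}\tag{2}$$

**Lemma A.1.** *Write $\rho=\rho(a;S)$.*

*(a) $R(a;S)^2/C\le c(a;S)\le C\,R(a;S)^2$.*

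*(b) If $R(a;S)<R(O)$ for a multiset $O$, then some answer in $S$ but not in $O$ is within $2\rho$ of $a$.*

*(c) If $\rho<1/4$, then for every unit vector $u$ there are nonzero lifts $b^+,b^-$ of $S-a$, coming from distinct answers, with $\pm\langle u,b^\pm\rangle\ge|b^\pm|^2/(2\rho)$.*

*(d) If distinct answers in $S$ are at least $\Delta\le1$ apart, then $R(S)\ge\Delta/4$.*

*Proof.* (a) On the pool, $h(a)^2/(2F)\le\ell(i,a)\le(F+1)R(a;S)^2$. Let $v\in P$ have $|v|=\rho$. The set $\frac34v+\frac14P$ lies in $P$, at distance at least $\rho/2$ from $0$. By (2), $c(a;S)\ge4^{-d-1}F^{-2}\rho^2$.

(b) The constraint of a lift with $|b|>2\rho$ is strictly slack on all of $P$. By convexity, dropping all such constraints leaves $P$ unchanged. So if all answers of $S$ within $2\rho$ of $a$ were in $O$, we would have $R(a;O)\le R(a;S)<R(O)$, which is impossible.

(c) The points $\pm\rho u$ are interior to the cube but not to $P$. So each of them makes the constraint of some nonzero lift tight or violated, which gives the inequalities. These force $b^+\ne b^-$ and $|b^\pm|\le2\rho<1/2$. Hence the two lifts project to distinct points.

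(d) If $\rho<1/4$, then (c) gives two distinct answers within $4\rho$ of each other. □

The next lemma shows that only a few answers matter to a pool. Part (a) is a quantitative Helly argument in the style of Bárány et al. (1982).

**Lemma A.2 (certificates).** *Fix $a$ and $S$.*

*(a) There is $Z\subseteq S$ with $|Z|\le2d^2$, $R(a;Z)\le C\,R(a;S)$ and $\operatorname{vol}V(a;Z)\le C\operatorname{vol}V(a;S)$.*

*(b) For $\epsilon\in(0,1)$, all but at most $C/\epsilon$ elements $b\in S$ satisfy $c(a;S\setminus\{b\})\le(1+\epsilon)\,c(a;S)$.*

*Proof.* (a) By John's theorem (John, 1948), there are affine coordinates in which $B(0,1)\subseteq P\subseteq B(0,d)$. By linear programming duality, each of the $2d$ inequalities $\pm y_j\le d$ is implied by at most $d$ constraints of $P$. Let $Z$ consist of the answers behind these constraints. (The cube constraints are always present.) In these coordinates,
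$$P(a;Z)\subseteq[-d,d]^d\subseteq d^{3/2}P.$$
So $P(a;Z)$ lies in a dilate of $P$ by the factor $d^{3/2}$ about a point of $P$. Both bounds follow.

(b) Removing $b$ adds to the pool the users who strictly prefer $b$, and no other element of $S$, to $a$. These sets are disjoint for different elements. For $b\notin Z$ they lie in $V(a;Z)$, where all losses are at most $C\,c(a;S)$. So if $m_b$ is the added mass relative to the pool, then $\sum_{b\notin Z}m_b\le C$, and removing $b\notin Z$ multiplies the score by at most $1+Cm_b$. □

**Lemma A.3 (trimming).** *There are $\beta,\delta\in(0,1)$, depending only on $(d,F)$, with the following property. Suppose difficulty is uniform and $\rho=\rho(a;S)<1/4$. Then there is a ball of radius $\beta\rho$, centered within $2\rho$ of $a$, in which every $x$ satisfies*
$$c(a;S\cup\{x\})\le(1-\delta)\,c(a;S).$$

*Proof.* Let $\theta=2^{-d}F^{-2}$ and $\beta=\theta/12$. Applying (2) to $\frac12P$ gives $c(a;S)\le(1-\frac34\theta)\rho^2$. Take $v\in P$ with $|v|=\rho$, and let $x$ be within $\beta\rho$ of $(2-4\beta)v$. Then $(2-5\beta)\rho\le|x|<1/2$.

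A user who leaves $a$ for $x$ is farther than $|x|/2\ge(1-3\beta)\rho$ from $a$. That user's loss was at least $(1-\theta/2)\rho^2$, which exceeds the pool average by at least $\theta\rho^2/4$.

Every $y\in(1-\frac\beta2)v+\frac\beta2P$ does leave. Indeed, $|y-v|\le\beta\rho$, so
$$|y-x|\le(1-2\beta)\rho<(1-\beta)\rho\le|y|.$$
By (2), a fraction at least $(\beta/2)^dF^{-2}$ of the pool leaves. So the average falls by at least $\delta\rho^2\ge\delta\,c(a;S)$, where $\delta=(\beta/2)^dF^{-2}\theta/4$. □

We set $\gamma_0=1+\delta/3$. Our last geometric lemma gives a way to bound $R(S)$ from above.

**Lemma A.4 (spanning).** *Let $z\in S$ and $r>0$. Suppose that for every unit vector $u$, some nonzero lift $b$ of $S-z$ satisfies $|\langle u,b\rangle|\ge|b|^2/r$. Then $R(S)\le dr+h(z)$.*

*Proof.* Such lifts have $|b|\le r$, so there are finitely many. The vectors $b^*=b/|b|^2$ span $\mathbb R^d$. Choose $b_1^*,\dots,b_d^*$ among them with the largest absolute determinant (a barycentric spanner; Awerbuch & Kleinberg, 2008). By Cramer's rule, every $b^*$ is a combination of these with coefficients in $[-1,1]$. Therefore
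$$\textstyle\sum_j|\langle y,b_j^*\rangle|\ge|y|/r\quad\text{for all }y\in\mathbb R^d.$$

Put the origin at $z$, and consider the candidate $a=\epsilon\sum_jb_j^*$ as $\epsilon\downarrow0$. Take a user in its pool, represented by the point $y\in\mathbb R^d$ nearest to $a$. Comparing $a$ with $z$ gives $\sum_j\langle y,b_j^*\rangle\ge0$. Comparing $a$ with $b_j$ gives $\langle y,b_j^*\rangle\le\frac12+o(1)$, uniformly in $y$. Together these give $\sum_j|\langle y,b_j^*\rangle|\le d+o(1)$. Hence $|y|\le dr+o(1)$, and so $R(a;S)\le dr+h(z)+o(1)$. □

**Cages.** Let $h(z)=0$ and $w>0$. The *targets of width $w$ at $z$* are the $d+1$ balls of radius $w/(4d)$ centered at $z,z+we_1,\dots,z+we_d$. A *cage* consists of one answer in each target.

Consider the differences between the first answer of a cage and the others. They have length at most $3w/2$, and every unit vector has inner product at least $w/(2d)$ in absolute value with one of them. Lemma A.4 with $r=9dw/2$ gives
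$$S\text{ contains a cage of width }w\ \Longrightarrow\ R(S)\le5d^2w.\tag{3}$$

## B Proofs for Collapse (Section 3)

Let $\mathcal F_t$ be the history through the choice of $a_t$, before $\xi_t$ is drawn. The bounds below are conditional on $\mathcal F_t$ for every $t$, so they also hold at finite stopping times. The *scale* is $r_t=R(S_t)>0$. We record three facts.

*Comparability.* By Lemma A.1(a) and the accuracy of the designer, there is $C_0\ge1$ with
$$R(a_t;S_t)\le C_0r_t,\qquad r_t/C_0\le\sqrt{c_t}\le C_0r_t.\tag{4}$$

*Certificates.* Let $Z_t$ be the prompts holding the answers given by Lemma A.2(a) for $(a_t,S_t)$. There is $C_1\ge1$ such that, for $j\ge t$,
$$p_{t+1},\dots,p_j\notin Z_t\ \Longrightarrow\ r_j\le C_1r_t.\tag{5}$$

*Steering.* Fix $D\ge1$, and consider a ball of radius at least $r_t/D$ centered within $Dr_t$ of $a_t$. By (4), given $\mathcal F_t$, the answer $x_t$ lands in this ball with probability at least a positive constant depending on $D$.

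### B.1 Setbacks Are Small

**Lemma B.1.** *There is $C_2\ge1$ such that $\mathbb E[(r_{t+1}/r_t)^{1/4}\mid\mathcal F_t]\le C_2$.*

*Proof.* If $\rho(a_t;S_t)\ge1/4$, then $r_t\ge1/(4C_0)$ and the ratio is bounded. Otherwise, condition also on $p_{t+1}$, which is independent of $\xi_t$. If $p_{t+1}=p_t$, the ratio is 1. In the remaining case $S_{t+1}=S'\cup\{x_t\}$, where $S'$ is $S_t$ with one element removed.

Put the origin at $a_t$ and let $r=C_0r_t$. For each unit vector $u$, one of the two answers in Lemma A.1(c) survives the removal. So $S'$ has a nonzero lift $b$ with
$$|\langle u,b\rangle|\ge|b|^2/(2r).\tag{6}$$
Let $z$ be a shortest lift of $S'$. Then $|z|\le2r$ and $h(z)\le3r$. Define the seminorm
$$\|u\|_*=\max_{b}\frac{|\langle u,b-z\rangle|}{|b-z|^2},$$
where $b\ne z$ ranges over the lifts of $S'$.

We first show that this seminorm is small in at most one direction. For a unit vector $u\perp z$, the lift in (6) satisfies $b\ne z$ and $|b-z|\le2|b|$, so $\|u\|_*\ge1/(8r)$. Now let $u_0$ minimize $\|\cdot\|_*$ over unit vectors. For any unit vector $u$, let $u_\perp$ be its component orthogonal to $u_0$, so that $\|u_\perp\|_*\le2\|u\|_*$. If $u_\perp\ne0$, the plane spanned by $u_0$ and $u_\perp$ contains a unit vector orthogonal to $z$. Hence
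$$\frac1{8r}\le\|u_0\|_*+\frac{\|u_\perp\|_*}{|u_\perp|}\le\frac{3\|u\|_*}{|u_\perp|}.$$
Thus $\|u\|_*\ge|u_\perp|/(24r)$ for every unit vector $u$.

The new answer supplies the missing direction. Let $y=\sigma\sqrt{c_t}\,\xi_t-z$, which is a lift of $x_t-z$, and fix $\epsilon\in(0,1)$. By (4), Gaussian anti-concentration and Markov's inequality, with probability at least $1-C\epsilon$ we have
$$|\langle u_0,y\rangle|\ge\epsilon r\quad\text{and}\quad|y|\le r/\epsilon.$$
On this event, consider any unit vector $u$. If $|u_\perp|\ge\epsilon^2/4$, then $\|u\|_*\ge\epsilon^2/(96r)$. Otherwise,
$$|\langle u,y\rangle|\ge\tfrac34\epsilon r-\tfrac14\epsilon r\ge\epsilon^3|y|^2/(2r).$$
So Lemma A.4 applies to $S_{t+1}$ at $z$, and gives $r_{t+1}\le96dr\epsilon^{-3}+3r$.

Therefore the conditional probability that $r_{t+1}>\phi r_t$ is at most $C\phi^{-1/3}$, for all $\phi\ge1$. This bounds the moment of order $1/4$. □

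### B.2 Sharp Drops Are Frequent

Call step $\tau$ a *$\Lambda$-drop* if $r_{\tau+1}\le r_\tau/\Lambda$.

**Lemma B.2.** *For every $\Lambda>1$ there are constants $k$, $K_1$ and $q>0$ such that the following holds for $K\ge K_1$. Given $\mathcal F_t$, with probability at least $q$ some step in $[t,t+k)$ is a $\Lambda$-drop.*

*Proof.* We impose requirements on a bounded number of steps. At step $j$, we require $x_j$ to land in a ball covered by the steering bound, and $p_{j+1}$ to avoid a bounded set of prompts. For large $K$, each step meets its requirements with conditional probability at least a constant. It suffices to show that the requirements force a $\Lambda$-drop.

Fix an integer $k_1\ge1$ with $C_0^2e^{-k_1\delta/6}<1/(C_0C_1)$, and let $k_2=dk_1+1$.

*Phase 1: choosing anchors.* We define a time $s\le t+k_1$ and at most $k_1$ *anchors*, each with $h=0$.

(i) Under generic difficulty, take $s=t$ and the single anchor $i^*$.

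Under uniform difficulty, go through $j=t,\dots,t+k_1-1$.

(ii) If we reach a step with $\rho(a_j;S_j)\ge1/4$, stop. Take $s=j$ and one arbitrary anchor. In this case $r_s\ge1/(4C_0)$.

(iii) At every other step, require $x_j$ to land in the ball of Lemma A.3 for $(a_j,S_j)$. Also require $p_{j+1}$ to avoid the exceptional elements of Lemma A.2(b) for $(a_j,S_j\cup\{x_j\})$, with $\epsilon=\delta/3$. Since $a_j$ is still a candidate at the next step,
$$c_{j+1}\le\gamma\,c(a_j;S_{j+1})\le(1+\delta/3)^2(1-\delta)\,c_j\le e^{-\delta/3}c_j.$$
If all $k_1$ steps are completed, take $s=t+k_1$ and the anchors $x_t,\dots,x_{s-1}$. By (4) and the choice of $k_1$,
$$C_0C_1r_s<r_t.\tag{7}$$

*Phase 2: building a cage.* Place targets of width $w=\Lambda^{-k_2}r_s/(5d^2)$ at each anchor. At each step $j\ge s$, require $x_j$ to land in the next unused target of an anchor nearest to $a_j$. Also require $p_{j+1}\notin Z_s\cup\{p_s,\dots,p_j\}$. Stop at the first $\Lambda$-drop.

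This phase stops within $k_2$ steps. Indeed, by pigeonhole, some anchor would have all $d+1$ targets filled within that time, and no answer placed in this phase is removed. By (3), the scale would then be at most $\Lambda^{-k_2}r_s$, so one of these steps is a $\Lambda$-drop.

It remains to check that the steering bound applies. While the phase runs, (5) and the absence of drops give
$$\Lambda^{-k_2}r_s\le r_j\le C_1r_s.$$
So the targets have radius at least a constant times $r_j$, and it suffices to show that $a_j$ is within $Cr_s$ of an anchor. By (4), $R(a_j;S_j)\le C_0C_1r_s$. In case (i), this bounds $|a_j-i^*|$. In case (ii), the whole torus has diameter at most $Cr_s$. In case (iii), (7) gives $R(a_j;S_j)<R(S_t)$. By Lemma A.1(b), $a_j$ is within $2C_0C_1r_s$ of one of $x_t,\dots,x_{j-1}$. Each of these is within $2w\le r_s$ of an anchor.

The lemma follows with $k=k_1+k_2$. □

### B.3 The Scale Decays Exponentially

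**Lemma B.3.** *There are constants $C_3$, $K_2$ and $\lambda_1>0$ such that for $K\ge K_2$ and all $j\ge0$,*
$$\mathbb E\big[(r_{t+j}/r_t)^{1/8}\mid\mathcal F_t\big]\le C_3e^{-\lambda_1j}.$$

*Proof.* Apply Lemma B.2 with $\Lambda=8^8C_1^2$. Fix a multiple $n$ of $k$ with $(1-q)^{n/k}C_1^{1/8}\le1/8$, and let $X=(r_{t+n}/r_t)^{1/8}$. All probabilities are conditional on $\mathcal F_t$.

Let $\mathcal E$ be the event that $p_{j'}\notin Z_j$ for all $t\le j<j'\le t+n$. It fails with probability at most $2d^2n^2/K$. We split into three cases.

- If $\mathcal E$ holds and some step in $[t,t+n)$ is a $\Lambda$-drop, apply (5) before and after the drop. This gives $X\le(C_1^2/\Lambda)^{1/8}=1/8$.
- If $\mathcal E$ holds and there is no such drop, then $X\le C_1^{1/8}$. This case has probability at most $(1-q)^{n/k}$, so it contributes at most $1/8$ to $\mathbb E[X]$.
- By Lemma B.1, $\mathbb E[X^2]\le C_2^n$. By Cauchy–Schwarz, the failure of $\mathcal E$ contributes at most $(2d^2n^2C_2^n/K)^{1/2}$, which is at most $1/4$ for large $K$.

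Hence $\mathbb E[X]\le1/2$. Iterate over blocks of $n$ steps, and use Lemma B.1 for the fewer than $n$ remaining steps. □

### B.4 Proof of Theorem 3.3

Call step $\tau$ a *lock-in* if $C_0r_j<r_\tau$ for all $j>\tau$. Define
$$\Sigma_t=\sum_{j>t}C_0\,r_j\,(2+\sigma|\xi_j|).$$

**Answers stay close after a lock-in.** Let $\tau$ be a lock-in and $j>\tau$. By (4), $R(a_j;S_j)<R(S_\tau)$. By Lemma A.1(b), $a_j$ is within $2C_0r_j$ of one of $x_\tau,\dots,x_{j-1}$. Also, $|x_j-a_j|\le\sigma C_0r_j|\xi_j|$. By induction on $j$, the distance $|x_j-x_\tau|$ is at most the sum of the terms of $\Sigma_\tau$ up to index $j$. In particular,
$$|x_j-x_\tau|\le\Sigma_\tau\quad\text{for all }j\ge\tau.\tag{8}$$

The function $x\mapsto x^{1/8}$ is subadditive, $\xi_j$ is independent of $r_j$, and $r_1\le\sqrt d$. So Lemma B.3 gives $\mathbb E[\Sigma_t^{1/8}]\le Ce^{-\lambda_1t}$. By Markov's inequality,
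$$\mathbb P[\Sigma_t>e^{-\lambda_1t}]\le Ce^{-7\lambda_1t/8}.\tag{9}$$

**Lock-ins occur quickly.** Choose a constant $\Lambda>1$ so large that
$$C_3(C_0/\Lambda)^{1/8}\sum_{j\ge0}e^{-\lambda_1j/2}\le\tfrac14.$$
Let $K_0$ be the larger of $K_2$ and the threshold of Lemma B.2 for this $\Lambda$.

An *attempt* starts at a stopping time $s$ and waits for the first $\Lambda$-drop $\tau\ge s$. It *fails* at the first time $\zeta>\tau$ with $C_0r_\zeta\ge r_\tau$, and the next attempt starts at $\zeta$. If it never fails, then $\tau$ is a lock-in. Both $\tau+1$ and $\zeta$ are stopping times.

By Lemma B.2, $\tau-s$ has a geometric tail. So there is a constant $\lambda_2\in(0,\lambda_1/2]$ with $\mathbb E[e^{\lambda_2(\tau+1-s)}\mid\mathcal F_s]\le2$. A failure requires $r_\zeta/r_{\tau+1}\ge\Lambda/C_0$. By Lemma B.3 and Markov's inequality,
$$\mathbb P[\zeta=\tau+1+j\mid\mathcal F_{\tau+1}]\le C_3(C_0/\Lambda)^{1/8}e^{-\lambda_1j}.$$
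Combining the two bounds,
$$\mathbb E\big[e^{\lambda_2(\zeta-s)}\mathbf 1_{\{\zeta<\infty\}}\mid\mathcal F_s\big]\le\tfrac12.$$

Start the first attempt at time $t$. Almost surely, some attempt never fails, and yields a lock-in $\tau^*\ge t$. Summing over the number of earlier failures,
$$\mathbb E[e^{\lambda_2(\tau^*-t)}]\le2\sum_{m\ge0}2^{-m}=4.$$
Hence $\mathbb P[\tau^*>2t]\le4e^{-\lambda_2t}$.

**Conclusion.** Combine this bound with (8) and (9). Except with probability $Ce^{-\lambda_2t}$, the set $\{x_j:j\ge2t\}$ has diameter at most $2e^{-\lambda_1t}$. By the Borel–Cantelli lemma, $(x_j)$ is almost surely a Cauchy sequence. Its limit $a_\infty$ satisfies (1) with $\lambda=\lambda_2/2$.

Almost surely, every prompt is retrained infinitely often, so $\pi^t(p)\to a_\infty$ for all $p$. Finally, $h(x_t)\le C_0r_t(1+\sigma|\xi_t|)\le\Sigma_{t-1}\to0$. Under generic difficulty, this gives $a_\infty=i^*$. □

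## C Proofs for Section 4

### C.1 Proof of Theorem 4.1

We couple the stored answers with a continuous dynamics of accuracy $\gamma_0$, and then apply Corollary 3.4(d). Throughout, $K$ and $T=T_\epsilon$ are fixed.

**Separation.** In any such dynamics, suppose the answers are pairwise at least $\Delta'\le1$ apart. Then $r_t\ge\Delta'/4$ by Lemma A.1(d). So $x_t$ falls within $\theta\Delta'$ of another answer with probability $O(K\theta^d)$. Iterating, there is $\Delta>0$, independent of the designer, such that the answers stay $\Delta$-separated through step $T$ with probability at least $1-\epsilon/2$.

**Rounding.** Write $[\cdot]$ for rounding to the grid. Below, $o(1)$ refers to $M\to\infty$, uniformly over $\Delta$-separated $S$. Against either $S$ or $[S]$, a candidate has at most one answer within $\Delta/3$, so its pool contains a half-ball of radius $\Delta/6$. Its score therefore changes by $o(1)$ when the candidate and the hyperplanes bounding its pool move by $o(1)$. We use this in both directions.

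Given a grid candidate $a$, let $[b]$ be its nearest deployed answer and put $a'=a+b-[b]$. This preserves the direction of the nearest bisector, so
$$|a'-a|=o(1),\qquad c(a';S)=c(a;[S])+o(1).\tag{10}$$

Conversely, take any candidate outside $S$. Push it a distance $M^{-1/2}$ directly away from its nearest answer, and then round it and $S$. All bisectors move by $o(1)$. Candidates in $S$ can be ignored when computing $c^*(S)$: a hyperplane through such a candidate splits its pool into two parts, each a limit of pools of candidates outside $S$. Hence
$$\min_{a\text{ in the grid}}c(a;[S])\le c^*(S)+o(1).\tag{11}$$

**Sampling and coupling.** For fixed $M$, there are finitely many pairs $(a,[S])$, each with a pool of positive mass. By the law of large numbers, for large enough $N$ and $n$, all estimates in the first $T$ steps are within $1/M$ of $c(a;[S])$, except with probability $1/M$.

Let $a$ be the empirical winner, with estimated score $\hat c$. By (10) and (11), $c(a';S)\le c^*(S)+o(1)$. Since $c^*(S)\ge\Delta^2/C$, the candidate $a'$ is $\gamma_0$-accurate for large $M$. For the same reason, the laws of $a+\sigma\sqrt{\hat c}\,\xi$ and $a'+\sigma\sqrt{c(a';S)}\,\xi$ are at total variation distance $o(1)$.

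Now consider the continuous designer that simulates the finite test and selects $a'$ whenever it is $\gamma_0$-accurate. Otherwise it selects any $\gamma_0$-accurate candidate. The two processes can be coupled to agree for $T$ steps, except with probability $\epsilon/2+o(1)$. Corollary 3.4(d) and a final rounding complete the proof. □

### C.2 Proof of Theorem 4.2

Let $H=\max Q>0$. Choose $w\in(0,1/10)$ such that $|Q(i)-Q(i')|+9w^2\le H/5$ whenever $|i-i'|\le4w$. Call a round *covering* if every intent is within $w$ of a deployed answer.

In a covering round, each intent $i$ is within $3w$ of two distinct deployed answers, namely those nearest to $i\pm2we_1$. So at every prompt, every candidate has a pool of radius at most $3w$. A candidate within $w$ of a minimizer of $Q$ then scores at most $H/5$. A candidate within $w$ of a maximizer scores at least $4H/5$. In any round, all scores lie in $[0,H+d]$.

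Let $\alpha=H/(10(H+d))$. Suppose at most an $\alpha$ fraction of the rounds before round $t\ge2$ are non-covering. Then some round was covering, so $A$ contains an answer within $w$ of a minimizer. At every prompt, this answer beats each answer within $w$ of a maximizer, in average score, by at least
$$0.9\cdot\tfrac35H-\tfrac1{10}H>H/3.$$
Call round $t$ a *mistake* if some prompt plays an answer whose average score exceeds the best by more than $H/3$. We have shown that round $t$ is either non-covering or a mistake.

Let $N_t$ count the non-covering rounds up to $t$. Let $t_0$ be the last $t\le T$ with $N_t>\alpha t$, or $0$ if there is none. Every round in $[t_0+2,T]$ is non-covering or a mistake, so
$$N_T\ge\alpha T-1-\#\{\text{mistakes up to }T\}.$$
The algorithms are mean-based, so the expected number of mistakes is $o(T)$. Hence $\mathbb E[N_T]\ge\alpha T-o(T)$.

In a non-covering round, some ball of radius $w/2$ is at distance at least $w/2$ from all deployed answers. The loss in that round exceeds $\mathbb E[Q]$ by at least $F^{-1}\omega_d(w/2)^{d+2}$, where $\omega_d$ is the volume of the unit ball. In every round, the loss is at least $\mathbb E[Q]$. The theorem follows with $\eta=\alpha F^{-1}\omega_d(w/2)^{d+2}$. □
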